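\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}

\title{On the characterization of nonsymmetric determinantal kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Poinas gave three equivalent conditions for a real matrix $K$, symmetric or not, to be the kernel of a determinantal point process on a finite set. We give a shorter, self-contained proof of the whole theorem. It is a single cycle of four implications, each a few lines long, and it needs neither the particle-hole transformation nor its randomized version. The main step is to substitute the ratios $(Kx)_i/x_i$ into the generating polynomial of the process. For complex vectors $x$, the same substitution gives an inequality on angles which contains the known bound on the eigenvalues of $K$.
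\end{abstract}

\bigskip

Determinantal point processes (DPPs) go back to the work of Macchi \cite{Macchi} on fermions, and are now standard in random matrix theory \cite{Soshnikov} and machine learning \cite{Taskar}. On a finite set, a DPP is a random subset whose inclusion probabilities are the principal minors of a matrix $K$. A symmetric matrix defines such a process exactly when its spectrum is contained in $[0,1]$.

\medskip

Nonsymmetric kernels are of interest because they allow positive correlations \cite{Brunel,Gartrell,Gourieroux}, but the spectrum no longer decides whether the process exists. Brunel \cite[Proposition 2]{Brunel} expressed existence by $2^n$ determinantal inequalities. Poinas \cite[Theorem 2.1]{Poinas} added two equivalent conditions: the positivity of a determinant on an open cube, and a condition on the action of $K$ on vectors. His proof is, to our knowledge, the only one of the complete statement. It starts from the particle-hole theorem of \cite{BOO}, extends that theorem to independent random switches, and studies the switched process. The model for these conditions is the theory, due to Fiedler and Pt\'ak \cite{FP62,FP66}, of matrices with positive or non-negative principal minors ($P$- and $P_0$-matrices). Closely related results for pairs of matrices were obtained by Willson \cite{Willson} and by Johnson and Tsatsomeros \cite{JT}.

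\medskip

The purpose of this note is to prove the theorem of Poinas without any auxiliary process. Section \ref{sec:def} contains the definitions and the one identity that we need. Section \ref{sec:main} contains the proof, followed by short derivations of the sufficient conditions and of the eigenvalue bound of \cite{Poinas}. Section \ref{sec:disc} compares the proof with earlier arguments and says which ideas come from them.

\section{Definitions and a first identity}\label{sec:def}

\subsection{Notations and definitions}

Let $n\geq 1$ and $[n]=\{1,\dots,n\}$. Throughout, $K$ belongs to the set $\cM_n(\bR)$ of real $n\times n$ matrices, and $K_S$ is its principal submatrix on $S\subset[n]$, with $\det(K_\emptyset)=1$. The identity matrix is $I_n$, the all-ones vector is $1_n$, and $D(a)$ is the diagonal matrix with diagonal $a$. The Euclidean norm and the associated operator norm are both written $\|\cdot\|_2$.

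\begin{definition}
The \textbf{determinantal measure} of $K$ is the signed measure $\mu$ on the subsets of $[n]$ such that
\begin{equation}\label{eq:def}
\forall S\subset[n],\quad \sum_{X\supset S}\mu(\{X\})=\det(K_S).
\end{equation}
We call $K$ a \textbf{DPP kernel} when $\mu$ is a probability measure.
\end{definition}

\noindent The equations \eqref{eq:def} determine $\mu(\{S\})$ by downward induction on $|S|$, and the one for $S=\emptyset$ says that the total mass is $1$. So $K$ is a DPP kernel if and only if $\mu\geq 0$. Whether or not this holds, we write $\bE[f]=\sum_X f(X)\mu(\{X\})$. We let $\xi_i=\xi_i(X)$ be $1$ if $i\in X$ and $0$ otherwise, so that \eqref{eq:def} reads $\bE[\prod_{i\in S}\xi_i]=\det(K_S)$.

\subsection{The generating polynomial}

The following is a form of the classical Laplace transform formula \cite{Shirai}. It involves no positivity.

\begin{proposition}
For every $K\in\cM_n(\bR)$ and all $a,b\in\bC^n$,
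\begin{equation}\label{eq:gen}
\det\big(D(a)+D(b)K\big)=\bE\Big[\prod_{i=1}^n(a_i+b_i\xi_i)\Big].
\end{equation}
\end{proposition}
\begin{proof}
The matrix whose rows come from $K$ on $S$ and from $I_n$ elsewhere has determinant $\det(K_S)$. By linearity in each row, the left side is therefore $\sum_S\det(K_S)\prod_{i\notin S}a_i\prod_{i\in S}b_i$. Expanding the product on the right gives the same sum.
\end{proof}

\section{Reading DPP kernels from the ratios \texorpdfstring{$(Kx)_i/x_i$}{(Kx)i/xi}}\label{sec:main}

\subsection{Characterization of DPP kernels}

For $p\in[0,1]^n$, put
\[A(p)=D(p)(I_n-K)+D(1_n-p)K=D(p)+D(1_n-2p)K.\]

\begin{theorem}[{\cite[Theorem 2.1]{Poinas}}]\label{theo:main}
For $K\in\cM_n(\bR)$, each of the following conditions is equivalent to $K$ being a DPP kernel.
\begin{enumerate}[label=(\alph*)]
\item\label{a} $\det A(p)\geq 0$ for all $p\in\{0,1\}^n$.
\item\label{b} $\det A(p)>0$ for all $p\in(0,1)^n$.
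\item\label{c} Every non-zero $x\in\bR^n$ has an index $i$ with $x_i\neq 0$, $x_i(Kx)_i\geq 0$ and $|(Kx)_i|\leq|x_i|$.
\end{enumerate}
\end{theorem}

\noindent We call the numbers $r_i=(Kx)_i/x_i$, for $x_i\neq 0$, the \textbf{ratios} of $x$. Condition \ref{c} says that every non-zero real vector has a ratio in $[0,1]$.

\begin{proof}
\emph{DPP kernel $\Rightarrow$ \ref{c}.} Let $x\neq 0$. Take $(a_i,b_i)=(-r_i,1)$ if $x_i\neq 0$, and $(a_i,b_i)=(1,0)$ if $x_i=0$. Then $(D(a)+D(b)K)x=0$, so \eqref{eq:gen} gives
\begin{equation}\label{eq:key}
\bE\Big[\prod_{i:\,x_i\neq 0}(\xi_i-r_i)\Big]=0.
\end{equation}
If no $r_i$ were in $[0,1]$, each factor would be non-zero, with a sign independent of $X$. The product could then not have mean zero under a probability measure.

\smallskip
\noindent\emph{\ref{c} $\Rightarrow$ \ref{b}.} Let $p\in(0,1)^n$, and let $\lambda$ be a real eigenvalue of $A(p)$ with real eigenvector $x$. Choose a ratio $r_i\in[0,1]$ of $x$. Dividing the $i$-th coordinate of $\lambda x=A(p)x$ by $x_i$ gives
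\[\lambda=p_i(1-r_i)+(1-p_i)r_i>0.\]
The non-real eigenvalues come in conjugate pairs, so $\det A(p)>0$.

\smallskip
\noindent\emph{\ref{b} $\Rightarrow$ \ref{a}.} The determinant is continuous.

\smallskip
\noindent\emph{\ref{a} $\Rightarrow$ DPP kernel.} Given $S\subset[n]$, let $p_i=0$ on $S$ and $p_i=1$ elsewhere. By \eqref{eq:gen} with $a=p$ and $b=1_n-2p$,
\[\mu(\{S\})=\bE\Big[\prod_{i\in S}\xi_i\prod_{i\notin S}(1-\xi_i)\Big]=\det A(p)\geq 0.\qedhere\]
\end{proof}

\noindent The theorem is now proved in full, with no invertibility assumption on $K$ or $I_n-K$. The rest of this section consists of applications.

\subsection{Generating DPP kernels}

Propositions 2.2, 2.3 and 2.4 of \cite{Poinas} are deduced there from \ref{a} and \ref{b}. In terms of ratios, each takes one line. The first is stated in \cite{Poinas} for $q=\frac12 1_n$.

\begin{corollary}[\cite{Poinas}]
The following matrices are DPP kernels:
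\begin{enumerate}[label=(\roman*)]
\item $(1-t)K+tD(q)$, where $K$ is a DPP kernel, $t\in[0,1]$ and $q\in[0,1]^n$;
\item any $K$ such that $\sum_{j\neq i}|K_{i,j}|\leq\min(K_{i,i},1-K_{i,i})$ for all $i$;
\item any $K$ such that $\|I_n-2K\|_2\leq 1$.
\end{enumerate}
\end{corollary}
\begin{proof}
We fix a non-zero $x\in\bR^n$ and check \ref{c}.
\begin{enumerate}[label=(\roman*)]
\item A ratio $r_i\in[0,1]$ for $K$ becomes $(1-t)r_i+tq_i\in[0,1]$.
\item If $|x_i|$ is maximal, then $|r_i-K_{i,i}|\leq\sum_{j\neq i}|K_{i,j}|$, so $r_i\in[0,1]$.
\item We have $\sum_{i:\,x_i\neq 0}(1-2r_i)^2x_i^2\leq\|(I_n-2K)x\|_2^2\leq\sum_ix_i^2$, so $|1-2r_i|\leq 1$ for some $i$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Eigenvalues of DPP kernels}

The definition of the ratios and the derivation of \eqref{eq:key} are valid for $x\in\bC^n$. To use this, let $\theta(z)$ be the angle under which the segment $[0,1]$ is seen from $z\in\bC$:
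\[\theta(z)=|\arg(1-1/z)|\quad\mbox{for }z\notin\{0,1\},\qquad\theta(0)=\theta(1)=\pi,\]
where $\arg$ takes its values in $(-\pi,\pi]$. On the real line, $\theta$ equals $\pi$ on $[0,1]$ and $0$ elsewhere. We combine \eqref{eq:key} with the classical half-plane argument for polynomials with non-negative coefficients.

\begin{proposition}\label{prop:angle}
A matrix $K\in\cM_n(\bR)$ is a DPP kernel if and only if the ratios of every non-zero $x\in\bC^n$ satisfy
\[\sum_{i:\,x_i\neq 0}\theta(r_i)\geq\pi.\]
\end{proposition}
\begin{proof}
For real vectors the inequality is condition \ref{c}, so it is sufficient. Conversely, let $K$ be a DPP kernel and suppose that the sum is less than $\pi$ for some $x\neq 0$. Below, $i$ ranges over the support of $x$. No $r_i$ equals $0$ or $1$, so $w_i=1-1/r_i$ is defined and non-zero. Since $\xi_i-r_i=-r_iw_i^{\xi_i}$, identity \eqref{eq:key} gives $\bE[\prod_iw_i^{\xi_i}]=0$. This product is non-zero, and its argument $\sum_i\xi_i\arg(w_i)$ differs from the constant $\frac12\sum_i\arg(w_i)$ by at most $\frac12\sum_i\theta(r_i)<\frac\pi2$. Its values thus lie in one open half-plane bounded by a line through $0$. So does its mean, a contradiction.
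\end{proof}

\noindent The next result was obtained in \cite{Poinas} from a theorem of Kellogg \cite{Kellogg} on $P_0$-matrices, with a limiting argument when $I_n-K$ is singular.

\begin{corollary}[{\cite[Proposition 2.6]{Poinas}}]
Every eigenvalue $\lambda$ of an $n\times n$ DPP kernel satisfies $\theta(\lambda)\geq\pi/n$. Hence $\lambda\in[0,1]$ if $\lambda$ is real. For $n\geq 2$, $\lambda$ lies in one of the two closed discs with centers $\frac12\pm\frac{\mathrm i}{2}\cot(\frac\pi n)$ and radius $1/(2\sin(\frac\pi n))$.
\end{corollary}
\begin{proof}
An eigenvector has at most $n$ ratios, all equal to $\lambda$, so $n\theta(\lambda)\geq\pi$ by Proposition \ref{prop:angle}. Both discs have $[0,1]$ as a chord with central angle $2\pi/n$. By the inscribed angle theorem, a point of the upper (resp.\ lower) half-plane with $\theta\geq\pi/n$ belongs to the upper (resp.\ lower) disc.
\end{proof}

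\section{Discussion and open problems}\label{sec:disc}

We close by describing what the proof of Theorem \ref{theo:main} saves, what it borrows, and one question that it leaves open.

\subsubsection*{Comparison with earlier proofs}

The proof in \cite{Poinas} treats three equivalences one after the other. Besides continuity at the vertices of the cube, which we also use, it relies on:
\begin{itemize}
\item the particle-hole theorem, quoted from \cite{BOO}, and the resulting formula for the atoms of $\mu$ (Proposition 1.6 and Corollary 1.7 there);
\item the fact that switching each point $i$ independently with probability $p_i$ produces a DPP with kernel $A(p)$ (Proposition 1.8 there), and a lower bound on the probability that this DPP equals $[n]$;
\item a connectedness argument, to pass from the invertibility of all the $A(p)$ to \ref{b};
\item the change of variables $t\mapsto 2-1/t$, to translate the singularity of some $A(p)$ into the failure of \ref{c} and back.
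\end{itemize}
The formula for the atoms is the last line of our proof, and the other items are not needed. The saving comes from \eqref{eq:key}, which leads from the process straight to \ref{c}. Condition \ref{b}, the costly one in \cite{Poinas}, is then read from one coordinate of an eigenvector, and no implication has to be reversed.

One could also reduce to the theorem of Fiedler and Pt\'ak through $L=K(I_n-K)^{-1}$; see \cite[Section 2.2]{Brunel} for the link between $K$ and $L$. That route quotes a result of the same difficulty as Theorem \ref{theo:main}, and must still treat a singular $I_n-K$ separately.

\subsubsection*{Origin of the ideas}

The individual tools are classical. Annihilating a vector on its support by a diagonal shift, and deducing the sign of a determinant from the real eigenvalues, both come from the cycle of implications by which Fiedler and Pt\'ak characterize $P$- and $P_0$-matrices \cite{FP62,FP66}. Poinas also draws on that theory for \ref{c}, through \cite[Theorem 4.3.4]{JST}. The equivalence with \ref{a} is Brunel's \cite{Brunel}. Our contribution is to expand the shifted determinant over the atoms of $\mu$, as in \eqref{eq:key}, instead of over principal minors. This handles ratios below $0$ and above $1$ together, and lets the cycle run on $K$ itself.

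\subsubsection*{Continuous setting}

For an integral operator $\mathcal K$, the ratios become a function $(\mathcal Kf)/f$, and \eqref{eq:gen} becomes an identity for Fredholm determinants. The last two implications of our proof, however, use the finiteness of the ground set. We do not know whether a condition on these functions characterizes the non-Hermitian kernels of continuous DPPs.

\begin{thebibliography}{99}

\bibitem{BOO} A. Borodin, A. Okounkov and G. Olshanski. Asymptotics of Plancherel measures for symmetric groups. \emph{J. Amer. Math. Soc.} 13 (2000), 481--515.

\bibitem{Brunel} V.-E. Brunel. Learning signed determinantal point processes through the principal minor assignment problem. arXiv:1811.00465, 2018.

\bibitem{FP62} M. Fiedler and V. Pt\'ak. On matrices with non-positive off-diagonal elements and positive principal minors. \emph{Czechoslovak Math. J.} 12 (1962), 382--400.

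\bibitem{FP66} M. Fiedler and V. Pt\'ak. Some generalizations of positive definiteness and monotonicity. \emph{Numer. Math.} 9 (1966), 163--172.

\bibitem{Gartrell} M. Gartrell, V.-E. Brunel, E. Dohmatob and S. Krichene. Learning nonsymmetric determinantal point processes. arXiv:1905.12962, 2019.

\bibitem{Gourieroux} C. Gouri\'eroux and Y. Lu. Identification and estimation of nonsymmetric determinantal point processes. arXiv:2610.14520, 2026.

\bibitem{JST} C. R. Johnson, R. L. Smith and M. J. Tsatsomeros. \emph{Matrix Positivity}. Cambridge University Press, 2020.

\bibitem{JT} C. R. Johnson and M. J. Tsatsomeros. Convex sets of nonsingular and $P$-matrices. \emph{Linear Multilinear Algebra} 38 (1995).

\bibitem{Kellogg} R. B. Kellogg. On complex eigenvalues of $M$ and $P$ matrices. \emph{Numer. Math.} 19 (1972), 170--175.

\bibitem{Taskar} A. Kulesza and B. Taskar. Determinantal point processes for machine learning. \emph{Found. Trends Mach. Learn.} 5 (2012), 123--286.

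\bibitem{Macchi} O. Macchi. The coincidence approach to stochastic point processes. \emph{Adv. Appl. Probab.} 7 (1975), 83--122.

\bibitem{Poinas} A. Poinas. On determinantal point processes with nonsymmetric kernels. arXiv:2406.03360, 2024. Statements are numbered as in the version dated June 2026.

\bibitem{Shirai} T. Shirai and Y. Takahashi. Random point fields associated with certain Fredholm determinants I: fermion, Poisson and boson point processes. \emph{J. Funct. Anal.} 205 (2003), 414--463.

\bibitem{Soshnikov} A. Soshnikov. Determinantal random point fields. \emph{Russian Math. Surveys} 55 (2000), 923--975.

\bibitem{Willson} A. N. Willson, Jr. A useful generalization of the $P_0$ matrix concept. \emph{Numer. Math.} 17 (1971), 62--70.

\end{thebibliography}

\end{document}
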